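# Tight Bounds on the Speed-Up of Gibbs Sampling by Soft Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Ermon (2015) observed that Gibbs sampling can become more accurate when a few random soft parity factors are added to a graphical model. We determine how large the benefit can be. Suppose that the factors change ratios of weights by at most a constant $e^\lambda$, that the initial distribution is at most $e^\Delta$ times the model distribution, and that the perturbed sampler finds a given set of states in $e^{o(\Delta)}$ steps. We show that the original sampler, with restarts, finds the set in $\exp\big((\min\{\sinh^2(\lambda/4),1\}+o(1))\Delta\big)$ steps. For every fixed number, length and softness of the factors, we construct $n$-variable Ising models, with a fixed initial state and $\Delta=\Theta(n)$, that come arbitrarily close to this exponent. A single random factor can therefore give an exponential speed-up while changing the spectral gap only by a constant factor. An exponential separation also holds for estimating marginals from a uniform initialization. Our models are specially designed and have polynomially large couplings.

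## 1. Introduction

Zhu and Ermon (2015) proposed running approximate inference on copies of a graphical model to which random XOR factors have been added. Their factors may be *soft*: a violated XOR multiplies the weight of a state by $p>0$ instead of deleting the state. They reported large gains for Gibbs sampling, and suggested that the perturbations help the chain to avoid traps. Hsu et al. (2016) later proved accuracy guarantees for variational inference with hard XORs. To our knowledge, the gain for Gibbs sampling has been neither established nor sharply bounded.

There are reasons to expect that it is small. A constant number of soft factors changes the spectral gap by at most a constant factor (Holley & Stroock, 1987; De Sa et al., 2015), so it cannot remove an exponential bottleneck. The factors are also drawn without looking at the model. One might guess that simply restarting the original chain does equally well.

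We show that this guess is false, and we find the exponent by which it can fail. With $m$ factors of softness $p$, let $\lambda=m\ln(1/p)$. Let $\Delta$ be the log of the largest ratio between the initial distribution and the model distribution. We measure the cost of a sampler by the number of steps it needs to find a target set, using the best fixed run length between restarts.

- **A limit for all models** (Proposition 2). Fix $\lambda$. If the perturbed sampler has cost $e^{o(\Delta)}$, the original has cost at most $\exp\big((\min\{\sinh^2(\lambda/4),1\}+o(1))\Delta\big)$. More generally, a perturbed cost of $\exp(\Delta\sinh^2\psi)$ implies an original cost of at most $\exp\big((\sinh^2(\psi+\lambda/4)+o(1))\Delta\big)$.
- **Matching examples** (Propositions 3 and 5). For every fixed $m$, $p$ and XOR length, Ising models with a fixed initial state come arbitrarily close to the first exponent. The same is true of the second exponent whenever it is at most 1.
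- **Marginals** (Proposition 6). For the same parameters, there are Ising models on which the perturbed sampler, started uniformly, has expected average marginal error at most $\varepsilon$ in polynomial time. The original sampler has error at least $1/2-\varepsilon$ for exponentially many steps, however its restarts are timed.

The closest earlier work concerns random walks on networks. Benjamini (1991) used the fact that bounded changes of conductances can drastically change where a walk goes. Ding and Peres (2013) and Hermon and Peres (2018) built on this to change mixing times by up to a logarithm of the number of states. Our examples rely on the same phenomenon. Those papers, however, choose the perturbation together with the graph, and they do not determine the exponent by which hitting probabilities can change.

In statistical physics, dissipation is known to limit the fluctuations and the linear response of steady-state currents (Gingrich et al., 2016; Ptaszyński et al., 2024). The expression $(r-1)^2/(4r)$ behind our constant is implicit in the first of these papers, and in the entropy estimates for diffusions of Bogachev et al. (2016). Our upper bound adapts a convexity method for power functions from the theory of elliptic operators (Carbonaro & Dragičević, 2020).

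## 2. Problem Setup

A model is a weight function $w:\{0,1\}^n\to(0,\infty)$, with distribution $\pi=w/Z$. It is an *Ising model* if $\ln w$ is a polynomial of degree at most two. We write $\nu(u)=\sum_x\nu(x)u(x)$.

### 2.1. Gibbs Sampling with Restarts

A step of the Gibbs sampler resamples a uniformly chosen variable from its conditional distribution. For states $x,y$ that differ in one bit, the transition probability is
$$P(x,y)=\frac1n\cdot\frac{w(y)}{w(x)+w(y)}.$$

**Definition 1.** Fix an initial distribution $\nu$ and a nonempty set $A$ of states. Let $\tau\ge0$ be the first step at which the chain is in $A$. Define
$$\Delta=\ln\max_x\frac{\nu(x)}{\pi(x)},\qquad \mathrm{Cost}=\min_{T\ge1}\frac{T}{\mathbb P_\nu[\tau\le T]}.$$

This is the usual measure for restarted algorithms (cf. Luby et al., 1993). Repeating runs of the best length finds $A$ within $2\,\mathrm{Cost}$ steps with probability at least $1-1/e$. Conversely, runs of predetermined lengths totalling $B$ steps find $A$ with probability at most $B/\mathrm{Cost}$.

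### 2.2. Soft Random Projections

Draw $m$ independent XOR constraints, each with $l$ distinct uniformly chosen variables and a uniform parity bit. This is the fixed-length version used in the experiments of Zhu and Ermon (2015). For $p\in(0,1)$, let
$$\phi(x)=p^{\text{number of constraints violated by }x}.$$
A run of *RP-Gibbs* draws $\phi$ and runs the Gibbs sampler for $w\phi$ from $\nu$. We define $\mathrm{Cost}_{\mathrm{RP}}$ as in Definition 1, with the probability also taken over $\phi$. Throughout,
$$\lambda=m\ln\frac1p,\qquad R=e^{\lambda/2},\qquad \theta=\frac{(R-1)^2}{4R}=\sinh^2\frac\lambda4,\qquad\bar\theta=\min\{\theta,1\}.$$

### 2.3. Dirichlet Forms

For this subsection and Section 3, rescale $\phi$ to take values in $[1/R,R]$ and put $w'=\pi\phi$. Primes refer to the perturbed chain. The conductance of an edge is
$$c(x,y)=\pi(x)P(x,y)=\frac1n\Big(\frac1{\pi(x)}+\frac1{\pi(y)}\Big)^{-1},$$
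and $c'$ is the same expression with $w'$ in place of $\pi$. Hence
$$\frac1R\le\frac{c'}{c}\le R,\qquad \nu\le e^\Delta Rw',\qquad\sum_xw'(x)\le R.\tag{1}$$
The Dirichlet form is
$$\mathcal E(h,u)=\sum_{\{x,y\}}c(x,y)\,(h(x)-h(y))(u(x)-u(y))=\sum_x\pi(x)u(x)(h-Ph)(x),$$
and $\mathcal E'$ is defined in the same way from $c'$.

## 3. Limits on the Speed-Up

This section uses only $\max\phi/\min\phi\le e^\lambda$. It therefore applies to XORs of any length, and to any other random or fixed perturbation with this property.

### 3.1. Comparing Hitting Probabilities

For $\kappa,\kappa'>0$, define the discounted hitting probabilities
$$h(x)=\mathbb E_x(1+\kappa)^{-\tau},\qquad g(x)=\mathbb E'_x(1+\kappa')^{-\tau}.$$
Both lie in $(0,1]$ and equal 1 on $A$. Off $A$ they satisfy $Ph=(1+\kappa)h$ and $P'g=(1+\kappa')g$. Thus, for every $u$ that vanishes on $A$,
$$\mathcal E(h,u)=-\kappa\sum_{x\notin A}\pi hu,\qquad \mathcal E'(g,u)=-\kappa'\sum_{x\notin A}w'gu.\tag{2}$$

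The key inequality says that states where $g$ is large and $h$ is small have little total weight.

**Proposition 1.** *Let $\kappa=\kappa'/R$. Suppose that $\alpha>0$ and $\beta>1$ satisfy $(1+1/\alpha)(1-1/\beta)\ge1+\theta$. Then $\beta\ge\alpha+1$, the function $F(h,g)=h^{-\alpha}g^\beta$ is convex on $(0,\infty)^2$, and*
$$\sum_xw'(x)F(h(x),g(x))\le\frac{\beta}{\beta-\alpha}\sum_xw'(x).$$

*Proof.* The hypothesis implies $(\alpha+1)(\beta-1)\ge\alpha\beta$, which is $\beta\ge\alpha+1$. The second derivatives of $F$ are
$$F_{hh}=\frac{\alpha(\alpha+1)F}{h^2},\qquad F_{hg}=-\frac{\alpha\beta F}{hg},\qquad F_{gg}=\frac{\beta(\beta-1)F}{g^2}.$$
For $r\in[1/R,R]$ we have $(1+r)^2/(4r)\le1+\theta$, so the hypothesis gives $(1+r)^2F_{hg}^2\le4rF_{hh}F_{gg}$. Hence the Jacobian of the vector field $(F_h,rF_g)$ has a positive semidefinite symmetric part. The case $r=1$ shows that $F$ is convex.

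For an edge $\{x,y\}$, take $r=c'(x,y)/c(x,y)$ and integrate this Jacobian along the segment from $(h(y),g(y))$ to $(h(x),g(x))$. Writing $\nabla$ for the difference across the edge, we obtain
$$c\,\nabla h\,\nabla F_h+c'\,\nabla g\,\nabla F_g\ge0.$$
The functions $F_h+\alpha$ and $F_g-\beta$ vanish on $A$. Summing over edges and using (2) gives
$$\begin{aligned}0&\le\mathcal E(h,F_h+\alpha)+\mathcal E'(g,F_g-\beta)\\&=\kappa\alpha\sum_{x\notin A}\pi(F-h)-\kappa'\beta\sum_{x\notin A}w'(F-g)\\&\le\kappa'\sum_{x\notin A}w'\big(\beta-(\beta-\alpha)F\big).\end{aligned}$$
The last step uses $\kappa\pi\le\kappa'w'$, $h\ge0$ and $g\le1$. This proves the claimed inequality for the sums over $x\notin A$. On $A$ we have $F=1\le\beta/(\beta-\alpha)$. □

### 3.2. Bounds on the Cost

**Proposition 2.** *For every model, initial distribution and nonempty target set, with $L=1+\ln\mathrm{Cost}_{\mathrm{RP}}$,*
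$$\ln\mathrm{Cost}\le\Big(\sinh\tfrac\lambda4\,\sqrt{\Delta+\lambda+L}+\cosh\tfrac\lambda4\,\sqrt L\Big)^2+\tfrac\lambda2+2,\tag{3}$$
$$\ln\mathrm{Cost}\le\Delta+\lambda+3L+3.\tag{4}$$

*Proof.* Let $T$ attain $\mathrm{Cost}_{\mathrm{RP}}$. Fix a $\phi$ whose probability of success within $T$ steps is at least the average, and set $\kappa'=1/T$. Since $(1+1/T)^{-T}\ge1/e$, we have $\nu(g)\ge Te^{-L}$.

For the original chain, $\nu(h)$ is the probability that $\tau$ is at most an independent geometric variable with mean $1/\kappa$. Also $\mathbb P_\nu[\tau\le t]\le(t+1)/\mathrm{Cost}$ for all $t\ge0$. Therefore
$$\mathrm{Cost}\le\frac{1+1/\kappa}{\nu(h)}.\tag{5}$$

To prove (3), take $\kappa=1/(RT)$ and any $\alpha,\beta$ as in Proposition 1. That proposition, Jensen's inequality and (1) give
$$\nu(h)^{-\alpha}\nu(g)^\beta\le\nu(F)\le e^{\Delta+\lambda}\frac\beta{\beta-\alpha}.$$
We have $(\beta/(\beta-\alpha))^{1/\alpha}\le e^{1/(\beta-\alpha)}\le e$ and $\beta/\alpha\ge1$. So (5) yields
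$$\mathrm{Cost}\le2eR\,\exp\Big(\frac{\Delta+\lambda+\beta L}{\alpha}\Big).$$
For any $t>0$, the choice $\alpha=1/(\theta+t)$, $\beta=(1+\theta+t)/t$ is admissible. With $S=\Delta+\lambda+L$, the exponent becomes
$$\theta S+(1+\theta)L+tS+\frac{\theta(1+\theta)L}{t}.$$
Its infimum over $t$ is $\big(\sqrt{\theta S}+\sqrt{(1+\theta)L}\big)^2$, which proves (3).

To prove (4), leave $\kappa$ free and put $u=1-h$. By (2), $\mathcal E(u,u)=\kappa\sum\pi hu\le\kappa$. On every edge,
$$\nabla g\,\nabla(u^2g)=(\nabla(ug))^2-g(x)g(y)(\nabla u)^2\ge-(\nabla u)^2.$$
Hence
$$\kappa'\sum_xw'u^2g^2=-\mathcal E'(g,u^2g)\le\mathcal E'(u,u)\le R\kappa.$$
By (1) and the Cauchy–Schwarz inequality, $\nu(ug)^2\le e^{\Delta+\lambda}\kappa/\kappa'$. Now choose $\kappa=\kappa'e^{-\Delta-\lambda}\nu(g)^2/4$. Then $\nu(h)\ge\nu(g)-\nu(ug)\ge\nu(g)/2$, and (5) gives
$$\mathrm{Cost}\le16Te^{\Delta+\lambda}\nu(g)^{-3}\le16e^{\Delta+\lambda+3L}.\qquad\square$$

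Let $\lambda$ be fixed and $\Delta\to\infty$. If $\mathrm{Cost}_{\mathrm{RP}}=e^{o(\Delta)}$, the two bounds give $\mathrm{Cost}\le e^{(\bar\theta+o(1))\Delta}$. For any fixed $\psi\ge0$, (3) and the addition formula for $\sinh$ give
$$\frac{\ln\mathrm{Cost}_{\mathrm{RP}}}\Delta\le\sinh^2\psi+o(1)\quad\Longrightarrow\quad\frac{\ln\mathrm{Cost}}\Delta\le\sinh^2\Big(\psi+\frac\lambda4\Big)+o(1).\tag{6}$$

For example, with $p=1/2$ and $m=1,\dots,5$, the exponent $\bar\theta$ is about $0.03$, $0.13$, $0.30$, $0.56$ and $0.96$. It equals 1 for all $m\ge6$.

## 4. Ising Models that Reach the Limit

**Proposition 3.** *Fix $m,l\ge1$, $p\in(0,1)$ and $\varepsilon>0$. For all large $n$ there are an $n$-variable Ising model, with coefficients bounded by $n^{O(1)}$, and a set $A$ with $\pi(A)=1-o(1)$, such that the following hold for the all-zeros initial state.*

*(a) One run of RP-Gibbs reaches $A$ within $n^6$ steps with probability at least $1-\varepsilon$.*

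*(b) $\Delta=\Theta(n)$ and $\mathrm{Cost}\ge e^{(\bar\theta-\varepsilon)\Delta}$.*

Most variables of the model form a *sensor*, which mixes quickly. Two counters race each other, and each can move only while the sensor is in one particular state. The perturbation changes the time spent in these two states by a constant factor, and this changes the winner. Winning leads towards $A$, and losing leads to a trap. Since the model does not know which states the XORs will favor, it first holds short test races to find a suitable pair.

### 4.1. Construction

Asymptotic notation refers to $n\to\infty$ with $m,l,p,\varepsilon$ fixed. We may assume $\varepsilon<\bar\theta$. Set
$$\varepsilon'=\frac{\varepsilon}{4ml},\qquad J=\Big\lceil\frac{4(ml)^2}\varepsilon\Big\rceil,\qquad K=\Big\lceil\frac4\varepsilon\Big\rceil.$$
For $\zeta\in(0,\varepsilon/4]$, let $\gamma_1=(1-\zeta)(R-1)/2$ and $\gamma_2=(R-1)/(2R)$. Choose first $\zeta$ and then $\delta>0$ so small that
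$$p(1+\zeta)<1,\qquad\frac{\gamma_1-(1+\zeta)\gamma_2}2\ge\theta-\frac\varepsilon4,\qquad R\le\frac{\sinh(R\delta/2)}{\sinh(\delta/2)}<(1+\zeta)R.\tag{7}$$
The middle condition can be met because its left side equals $\theta$ at $\zeta=0$. We first describe the model with multi-valued variables and hard rules.

**Sensor.** Let $s=\lceil(1-\varepsilon')n/J\rceil$. The sensor is a vector $\sigma\in\{0,\dots,s\}^J$. Each coordinate contributes weight $s$ if it equals $0$ or $s$, and weight 1 otherwise. The points of $\{0,s\}^J$ are called *corners*.

**Races.** A race has a size $d$ and an ordered pair $(H,V)$ of distinct corners. Its variables are two counters $i\in\{0,\frac12,1,\dots,a\}$ and $j\in\{0,\frac12,1,\dots,b\}$, where
$$a=\Big\lceil\frac d{2\delta}\Big\rceil,\qquad b=\Big\lceil\frac{(1+\zeta)d}{2R\delta}\Big\rceil.$$
The race is *won* if $i=a$, *lost* if $j=b$, and *open* otherwise. It obeys three rules.

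1. If $i$ is not an integer, then $\sigma=H$ and $j$ is an integer below $b$.
2. If $j$ is not an integer, then $\sigma=V$ and $i$ is an integer below $a$.
3. $(i,j)\ne(a,b)$.

An open race contributes weight $e^{\delta i+R\delta j}$, multiplied by $n^{-3}$ if a counter is not an integer. A finished race contributes $e^{\delta a+R\delta b+\sqrt n}$.

**The tree of races.** List the ordered pairs of distinct corners. For each pair create one *test race* of size $\sqrt n$ and $K$ *main races* of size $d_0=c_0n$, where $c_0\in(0,1]$ is a constant fixed below.

The first test is the root. Losing a test leads to the test of the next pair, and winning it leads to the first main race of its own pair. Winning a main race leads to the next main race. The remaining outcomes are leaves: winning a $K$-th main race is a *goal*, and losing a main race or the last test is a *trap*. We add one rule.

4. A race other than the root is at $(0,0)$ unless its parent has the outcome that leads to it.

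A state is *feasible* if it obeys all the rules. In a feasible state, the finished races form a path from the root. This path ends either at a leaf or at an open race, which we call *active*. All other races are at $(0,0)$.

Let $D=\delta a+R\delta b$ for a main race, so that $D=(1+\zeta/2)d_0+O(1)$. Put $W=KD+C\sqrt n$. Give each leaf outcome an extra weight factor, chosen so that the product of all race weights is $e^W$ at goals and $e^{W-\sqrt n}$ at traps. For a large enough constant $C$, all these factors are at least 1. Let $A$ be the set of feasible states at a goal.

**Binary encoding.** Encode a variable with $k+1$ ordered values by the strings $1^r0^{k-r}$, $0\le r\le k$ (the domain-wall encoding; see Chancellor, 2019). Two such strings differ in one bit exactly when their values are adjacent. Each sensor coordinate occupies a *block* of $s$ bits. Choose $c_0$ so that the counters use at most $\varepsilon'n/4$ bits. This leaves at least $\varepsilon'n/2$ *spare* bits, which we require by a further rule to be zero.

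On valid strings, the indicator of the value indexed by $r$ is $x_r-x_{r+1}$, with $x_0=1$ and $x_{k+1}=0$. So every function of two multi-valued variables is a quadratic polynomial in the bits. The log-weights above are sums of such functions, once we extend them by zero to forbidden pairs of values. Each rule is a conjunction of conditions on at most two variables.

Subtract $n^2$ from the log-weight for each violated condition. Then subtract a sufficiently large power of $n$ for each occurrence of $01$ inside an encoding. The result is an Ising model with polynomially bounded coefficients. It has the intended weights on feasible states, and weight at most $e^{-n^2/2}$ elsewhere.

There are $n^{O(1)}$ feasible states. Their sensor weights lie in $[1,n^J]$, and outside $A$ the product of their race weights is at most $e^{W-\sqrt n}$. Hence $\pi(A)=1-o(1)$ and
$$\Delta=W+O(\ln n)=(1+\zeta/2)Kd_0+o(n).\tag{8}$$

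With or without the perturbation, a step leaves the feasible set with probability at most $e^{-n^2/4}$. Suppressing such steps changes $\mathbb P[\tau\le T]/T$ by at most this amount, so we suppress them from now on. We also let steps occur at the times of a Poisson process of rate $n$. Each bit is then updated at rate 1.

### 4.2. Analysis of One Race

**Proposition 4.** *Suppose that $\phi$ depends only on the sensor and takes values in $\{1,p,\dots,p^m\}$. Start an active race of size $d\in[\sqrt n,n]$ at $(0,0)$, with any sensor state, and suppress the transition that reopens its parent. Let $\rho=\phi(V)/\phi(H)$. Uniformly over these choices:*

*(a) The race finishes in expected time $O(n^4)$.*

*(b) With probability $1-o(1)$, it is won if $\rho=p^m$ and lost if $\rho\ge p^{m-1}$.*

*(c) If $\phi\equiv1$, it is won with probability at most $O(n)\,e^{-(\theta-\varepsilon/4)d}$.*

*Proof.* While both counters are integers, the sensor evolves as a reversible chain. Its stationary law $\mu$ has $\min\mu\ge n^{-O(1)}$, gives mass $\Omega(1)$ to each corner, and satisfies $\mu(V)/\mu(H)=\rho$.

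Without $\phi$, the sensor coordinates are independent walks on paths with $s$ edges, each edge having stationary flow at least $1/(6s)$. By the Cauchy–Schwarz inequality, the spectral gap is at least $1/(6s^2)$. The perturbation changes the gap by at most a constant factor. So the sensor is within $o(1)$ of $\mu$ in total variation after time $n^2\ln^2n$.

Represent the transitions to $i\pm\frac12$ and $j\pm\frac12$ by four independent Poisson clocks. Their rates are $(1+o(1))n^{-3}e^{\pm\delta/2}$ and $(1+o(1))n^{-3}e^{\pm R\delta/2}$. A ring starts an *attempt* if the sensor is at the required corner. Given the past, the next ring comes after a delay of more than $n^2\ln^2n$ with probability $1-o(1)$. The sensor at that ring therefore has law within $o(1)$ of $\mu$.

During an attempt only the non-integer counter can change, and it goes to each neighboring integer at rate $1-o(1)$. The attempt is thus completed with probability $1/2+o(1)$. For a backward attempt at 0, we declare it completed with probability $1/2$ but leave the counter at 0, and we call it *blocked*. A completed attempt is called a *move*.

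It follows that, given the past, the next move takes expected time $O(n^3)$. Up to factors $1+o(1)$, its probabilities are proportional to
$$e^{\pm\delta/2}\ \text{ for }i\to i\pm1,\qquad\rho\,e^{\pm R\delta/2}\ \text{ for }j\to j\pm1.\tag{9}$$

(a) The counter $i$ has drift $\Omega(1)$ per move. By optional stopping, the expected number of moves is $O(a)=O(n)$.

(b) Let $v_1,v_2$ be the two drifts prescribed by (9), so that $v_2/v_1=\rho\sinh(R\delta/2)/\sinh(\delta/2)$. For each counter, form the sum of its increments, counting a blocked move as $-1$. By Azuma's inequality, with probability $1-o(1)$ the two sums after $t$ moves are $v_1t+o(d)$ and $v_2t+o(d)$, for all $t\le2a/v_1$ up to the finish. Each counter equals its sum minus the running minimum of that sum, so the counters obey the same estimates.

The winner is therefore decided by the ratio
$$\frac{a/v_1}{b/v_2}=\frac{\rho R}{1+\zeta}\cdot\frac{\sinh(R\delta/2)}{\sinh(\delta/2)}+o(1).$$
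By (7), its limit is below 1 if $\rho=p^m=R^{-2}$, and above 1 if $\rho\ge R^{-2}/p$.

(c) Let $Y=\exp(\delta\gamma_1i-R\delta\gamma_2j)$. Note that $R(\frac12-\gamma_2)=\frac12$ and $\frac12+\gamma_1<\frac R2$. Ignoring blocking, one move multiplies $Y$ in expectation by
$$(1+o(1))\,\frac{\cosh\big(\delta(\frac12+\gamma_1)\big)+\cosh(\delta/2)}{\cosh(\delta/2)+\cosh(R\delta/2)},$$
which is less than 1 for large $n$. Blocking at $j=0$ only lowers the new value of $Y$. Blocking at $i=0$ raises it by at most 1, because $Y\le1$ there.

So $Y$ minus the number of moves is a supermartingale, and the proof of (a) gives $\mathbb EY=O(n)$ at the finish. On a win, $\ln Y\ge\delta\gamma_1a-R\delta\gamma_2b\ge(\theta-\varepsilon/4)d-O(1)$ by (7). Markov's inequality completes the proof. □

### 4.3. Bounds on the Two Samplers

*Proof of Proposition 3.* A finished race reopens at rate at most $e^{-\sqrt n}$. In the setting of Proposition 4, part (a) therefore shows that the parent of an active race reopens before that race finishes with probability $o(1)$.

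(a) Call the XORs *good* if their $ml$ variables lie in $ml$ distinct sensor blocks. This fails with probability at most $ml\varepsilon'+(ml)^2/(2J)<\varepsilon/2$.

For good XORs, $\phi$ depends only on the sensor. Switching a block that contains an XOR variable between $0$ and $s$ toggles exactly that XOR. So the corners realize all $2^m$ patterns of violations, and some pair of corners has $\rho=p^m$. Every pair has either $\rho=p^m$ or $\rho\ge p^{m-1}$.

By Proposition 4(b), with probability $1-o(1)$ the chain loses each test until the first pair with $\rho=p^m$. It then wins that test and the following $K$ main races. The number of races is constant, and by Proposition 4(a) each takes $O(n^5)$ steps in expectation. So for good XORs the chain reaches $A$ within $n^6$ steps with probability $1-o(1)$.

(b) Now let $\phi\equiv1$. Over all states in which a main race is active at $(0,0)$, let $q$ be the largest probability that the next finish of this race is a win. If the parent reopens first, the race must become active at $(0,0)$ again before it can finish. Hence
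$$q\le O(n)e^{-(\theta-\varepsilon/4)d_0}+o(1)\,q.$$
With $\theta_1=\bar\theta-\varepsilon/4\in(0,1)$, this gives $q\le e^{-\theta_1d_0+o(n)}$.

Fix a pair of corners. Leaving the trap of its $k$-th main race lowers the product of the race weights from $e^{W-\sqrt n}$ to at most $e^{kD+O(\sqrt n)}$. This has probability at most $e^{-(K-k)d_0+o(n)}$ per step.

The goal of this pair can be reached within $T$ steps in only two ways. Either all $K$ main races are won at their first finish, or there is a smallest $k$ whose first finish is a loss and the chain then leaves that trap within $T$ steps. Using the strong Markov property and summing over the pairs,
$$\frac{\mathbb P[\tau\le T]}T\le4^J\Big(q^K+\sum_{k=1}^Kq^{k-1}e^{-(K-k)d_0+o(n)}\Big)\le e^{-\theta_1(K-1)d_0+o(n)}$$
for every $T\ge1$. By (8), $\Delta=\Theta(n)$ and
$$\frac{\ln\mathrm{Cost}}\Delta\ge\theta_1\,\frac{1-1/K}{1+\zeta/2}-o(1)\ge\bar\theta-\varepsilon.\qquad\square$$

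Combining the example with the upper bound shows that (6) is also tight, as long as its resulting exponent is at most 1.

**Proposition 5.** *Fix $m,l,p,\varepsilon$ as above, and $\psi\ge0$ with $\sinh^2(\psi+\lambda/4)\le1$. There are Ising models and target sets, with the all-zeros initial state and $\Delta=\Theta(n)$, such that for large $n$,*
$$\ln\mathrm{Cost}_{\mathrm{RP}}\le(\sinh^2\psi+o(1))\Delta,\qquad\ln\mathrm{Cost}\ge\big(\sinh^2(\psi+\lambda/4)-\varepsilon\big)\Delta.$$

*Proof.* Take the model of Proposition 3 for the softness $p_*=pe^{-4\psi/m}$. Part (b) of that proposition is the second inequality.

Fix good XORs, and let $\phi$ and $\phi_*$ be their perturbations with softness $p$ and $p_*$. The Gibbs sampler for $w\phi_*$ has cost $O(n^6)$. The model $w\phi_*$ arises from $w\phi$ by a perturbation whose maximum is at most $e^{4\psi}$ times its minimum. The value of $\Delta$ for $w\phi$ is within $\lambda$ of its value for $w$. So (3) bounds the cost for $w\phi$ by $\exp((\sinh^2\psi+o(1))\Delta)$. RP-Gibbs draws these particular XORs with probability $n^{-O(1)}$, which gives the first inequality. □

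**Longer constraints.** Algorithm 1 of Zhu and Ermon (2015) puts each variable into each XOR independently with probability $f$. For any $f\in[1/n,1/2]$, the exponent $\bar\theta$ remains tight if the model may have factors of arity $O(\log n)$.

To see this, encode each counter by an induced path, starting at zero, in a cube of dimension $O(\log n)$. This is possible because the $k$-cube has induced paths of length $\Omega(2^k)$ (Abbott & Katchalski, 1988). The unperturbed chain on feasible states is unchanged, so the lower bound on $\mathrm{Cost}$ still holds.

With probability $n^{-O(1)}$, no XOR contains a counter bit. Independently, with probability $\Omega(1)$, for all $k,k'\le m$ the $k$-th XOR meets block $k'$ in an odd number of bits exactly when $k=k'$. On feasible states, $\phi$ then depends only on the sensor and attains both $1$ and $p^m$ at corners. The proof of Proposition 3(a) needs nothing more, so $\mathrm{Cost}_{\mathrm{RP}}=n^{O(1)}$.

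### 4.4. Computing Marginal Probabilities

We now turn to uniform initialization and to the error measure of Zhu and Ermon (2015), namely $\frac1n\sum_k|\widetilde P(x_k=1)-\pi(x_k=1)|$.

**Proposition 6.** *Fix $m,l\ge1$, $p\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, some $n$-variable Ising model with coefficients bounded by $n^{O(1)}$ has the following properties when every run starts from a fresh uniform state.*

*(a) For every $M\ge1$, the average of the empirical marginals of $M$ runs of RP-Gibbs, each of $n^7$ steps, has expected error at most $\varepsilon$.*

*(b) Run the original Gibbs sampler for $e^{cn}$ steps in total, with any rule for when to restart, counting a restart as a step. With probability at least $1-e^{-cn}$, every convex combination of the visited states has error at least $1/2-\varepsilon$.*

*Proof.* We assume $\varepsilon<\bar\theta$ and add two devices to the model of Proposition 3. A timer holds the model at zero for a while, and a switch drives it to a fixed pattern once it enters $A$.

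*The model.* Let $N=\lfloor\varepsilon'n/7\rfloor$. Remove the penalties from $3N+1$ spare bits and call them $y$ and $z_k,u_k,v_k$ for $1\le k\le N$. Let $x$ denote the other bits and $w(x)$ their weight.

Let $\chi(x)$ be the sum of the bits that encode $i=a$ in the $K$-th main races. Then $\chi=O(1)$, and on feasible states $\chi$ is the indicator of $A$. Let $x^*$ be 1 on these bits, alternate between 0 and 1 in each sensor block, and be 0 elsewhere. Put $B=n^2+\lambda+\max\ln w-\min\ln w$, and define
$$\begin{aligned}\ln\widetilde w={}&\ln w(x)+By\big(2n-\|x-x^*\|_1+4n(\chi(x)-1)\big)-Bn^2\|z\|_1\big(y+\|x\|_1\big)\\&+Bn^4\|z\|_1\big(2\|v\|_1-1\big)+\sum_k\Gamma(u_k,v_k),\end{aligned}$$
where $\Gamma(1,1)=0$, $\Gamma(0,1)=-3\ln n$, $\Gamma(1,0)=-Bn^6$ and $\Gamma(0,0)=Bn^6$. This is a quadratic polynomial in the bits.

Let $\xi^*$ be the state with $x=x^*$, $y=1$ and $u=v=z=0$. From any state, first set $u=v=0$, then $z=0$, and then $(x,y)=(x^*,1)$. Each of these operations that changes the state raises $\ln\widetilde w$ by at least $n^2$. So $\xi^*$ has probability at least $1-2^ne^{-n^2}$, and the true marginals are within $o(1)$ of $\xi^*$.

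*The dynamics.* Suppose that the XORs are good or absent. Comparing the sizes of the terms gives the following update rules. Each deterministic rule fails with probability at most $e^{-n^2}$ per step, and we describe the chain in the absence of such failures.

- $v_k$ copies $u_k$.
- $u_k$ becomes 0 if $v_k=0$. If $v_k=1$, it becomes 0 with probability $1/(1+n^3)$, and 1 otherwise.
- $z_k$ becomes 1 if $v\ne0$, and 0 otherwise.
- If $z\ne0$, then $y$ and the bits of $x$ become 0.
- If $z=0$, then $y$ becomes 1 exactly when $\chi(x)\ge1$. A bit of $x$ copies $x^*$ when $y=1$, and is updated as in Proposition 3 when $y=0$.

The pairs $(u_k,v_k)$ evolve independently. Each starts at $(1,1)$ and stays there until time $n^2$ with probability $1/4-o(1)$. So, except with probability $e^{-\Omega(n)}$, some pair does this, $z\ne0$ initially, and every bit is updated by time $n^2$.

On this event, $x=0$ and $y=0$ at time $n^2$. Moreover, no pair is then in the state $(1,0)$, which cannot be entered, so from then on the bits of $v$ can only decrease. All pairs are absorbed at $(0,0)$ in expected time $O(n^4)$. Until then $z\ne0$, and afterwards $z$ falls to 0 permanently in expected time $O(\ln n)$. From that moment, $x$ runs as in Proposition 3, starting from zero, until it enters $A$.

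(a) For good XORs, $x$ then enters $A$ within $n^6$ steps with probability $1-o(1)$. It leaves $A$ at rate at most $e^{-\sqrt n}$, while $y$ switches on at rate 1. So with probability $1-o(1)$ the chain reaches $\xi^*$ within $2n^6$ steps and stays there for the rest of the run. One run therefore has expected error at most $\varepsilon/2+o(1)$. By convexity, so does the average of $M$ runs.

(b) Call a state *near* if its Hamming distance from $\xi^*$ is less than $(1-\varepsilon)n/2$. No state with feasible $x$ is near, since a block $1^r0^{s-r}$ differs from the alternating pattern in at least $s/2-1$ places.

While $z\ne0$, the sensor bits agree with a process that starts uniformly and sets each bit to zero when it is first updated. At any fixed step, given the number of ones in this process, their positions form a uniformly random subset. By Hoeffding's (1963) inequality for sampling without replacement, the distance of this process from the alternating pattern is at least $Js/2-\varepsilon n/8\ge(1-\varepsilon)n/2$, except with probability $e^{-\Omega(n)}$.

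Together with Proposition 3(b) and the failure probabilities above, this shows that a run of $T$ steps visits a near state with probability at most $Te^{-3cn}$, for some constant $c>0$. There are at most $e^{cn}$ runs, each of at most $e^{cn}$ steps. So with probability at least $1-e^{-cn}$, no near state is visited. The $\ell_1$ distance from $\xi^*$ is affine on $[0,1]^n$, so every convex combination of the visited states has error at least $(1-\varepsilon)/2-o(1)$. □

## 5. Conclusion

Soft random projections can help Gibbs sampling in a way that restarts cannot reproduce and that the spectral gap does not detect. For a fixed perturbation strength $\lambda$ and a perturbed cost of $e^{o(\Delta)}$, the best possible exponent of the speed-up is $\min\{\sinh^2(\lambda/4),1\}$ per unit of $\Delta$. Random XORs of constant length already approach this limit, which no perturbation of the same strength can exceed, even one tailored to the model.

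The examples are asymptotic and use dense, strong interactions. They separate RP-Gibbs from restarted Gibbs sampling, not from other inference algorithms. Whether an exponential speed-up can occur on grids with bounded couplings remains open.
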